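# Exact Center Set-Queries and Convex Polytope Range Searching on a Polynomial Grid of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A center set-query consists of $k$ points, and asks for the data point whose worst distance or similarity to them is best. The data points that are good enough for all $k$ query points lie in an intersection of $k$ balls or $k$ halfspaces. Partition trees search such a range in $\mathbb R^d$ in time about $k\,n^{1-1/d}$, which is linear as soon as $k=n^{1/d}$.

We show that convexity makes the dependence on $k$ sublinear. Fix $d\ge2$ and $\varepsilon>0$, and consider $n$ data points with polynomially bounded integer coordinates. In $O(n^{1+\varepsilon})$ time we build a randomized structure that counts the points in an intersection of any $k\le n^{1/t}$ halfspaces, where $t=\lfloor d/2\rfloor$, in expected time $O(k^{t/d}n^{1-1/d+\varepsilon})$. The same holds for balls with $t=\lceil d/2\rceil$. We obtain exact center set-queries, for the inner product and the euclidean distance, within the corresponding bounds.

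We also prove lower bounds for structures that add and subtract stored subsets of near-linear total size. In this model our bound for halfspaces is optimal for $d=2,3$, up to a factor $n^{O(\varepsilon)}$. In every fixed dimension, $n^{1/\lfloor d/2\rfloor}$ is the number of halfspaces at which a polynomial saving over scanning stops being possible.

## 1 Introduction

This paper studies how the cost of a search grows with the number of points in the query.

In a group recommendation system, users and items are points of a common feature space, and a group of users forms a *set-query* $Q=\{q_1,\ldots,q_k\}$. The *center*, or least-misery, rule recommends the item that is best for the least satisfied member. Kaplan and Tenenbaum [12] extended locality sensitive hashing to set-queries. For the center euclidean distance they gave an approximate structure for $k=2$, and asked how to handle larger groups.

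Their setting is high-dimensional. We consider exact answers in a fixed dimension $d$, where large groups lead to a basic question in range searching. The items within distance $r$ of every member lie in an intersection of $k$ balls. The items whose inner product with every member is at least $r$ lie in a convex polytope with at most $k$ facets.

For constant $k$, such ranges can be searched in time about $n^{1-1/d}$ with near-linear space [2, 8, 15]. For larger $k$, one follows each of the $k$ bounding surfaces through a partition tree, in total time about $k\,n^{1-1/d}$. This method works for any Boolean combination of the constraints, and makes no use of the convexity of the range. To our knowledge, no polynomially better dependence on $k$ was known for $d\ge3$.

### Our contribution

All our upper bounds assume that $d$ is fixed and that the data points have integer coordinates bounded by a polynomial in $n$. Queries may have arbitrary real coefficients. Answers are always exact, and query times are expectations for each fixed query.

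**Range searching with $k$ constraints.** Let $t=\lfloor d/2\rfloor$ for halfspaces and $t=\lceil d/2\rceil$ for balls. We give a structure with $O(n^{1+\varepsilon})$ space and preprocessing time that searches an intersection of $k\le n^{1/t}$ constraints in time
$$O\big(k^{t/d}\,n^{1-1/d+\varepsilon}\big)$$
(Theorem 7). The structure does not know $k$ in advance. For halfspaces, the factor $k$ is thus replaced by at most $\sqrt k$, and by $k^{1/3}$ in $\mathbb R^3$. For example, a polyhedron in $\mathbb R^3$ with $n^{1/3}$ facets is searched in time about $n^{7/9}$, where the standard bound is linear.

We process the query a constant number $b$ of constraints at a time. Each round divides the number of relevant constraints by about $b$, and multiplies the cost by about $b^{t/d}$. The difficulty is to pay this factor once per round, and not at every level of the partition used in the round. To achieve this, we replace each polytope by a family of boxes that shrink towards its boundary, and show that any $d$ such families have only about $b^t$ intersecting tuples. Points too close to a boundary are handled separately, using the fact that a cell spanned by grid points cannot lose volume indefinitely.

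**Center set-queries.** Within the same bounds we find an exactly optimal item for the center inner product similarity and for the center euclidean distance (Theorem 8).

**A lower bound.** Consider structures that express every range as a signed sum of stored subsets of total size $O(n^{1+\varepsilon})$, as ours does. We show that they need $\Omega(k^{1/d}n^{1-1/d-\varepsilon})$ terms, and $\Omega(n^{1-\varepsilon})$ terms when $k=n^{1/\lfloor d/2\rfloor}$ (Theorem 9). In this model, up to factors $n^{O(\varepsilon)}$, the complexity of convex polyhedron queries in $\mathbb R^3$ is therefore $k^{1/3}n^{2/3}$. For $d\ge4$ our bounds for halfspaces meet at both ends of the range of $k$, and a gap remains in between.

### Other related work

Set-queries are known in the database literature as aggregate nearest neighbor queries [18]. Li et al. [14] give heuristics and approximations for the center distance. Wang [21] answers exact center queries in the plane in $O(k\sqrt n\log^{O(1)}n)$ time with near-linear space. In the plane, a bound of about $\sqrt{kn}$ can also be obtained by cutting the range into $O(k)$ vertical slabs, so our main contribution is for $d\ge3$. Refinements of partition trees for output-sensitive [19] and deterministic [22] searching concern ranges of constant complexity.

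The closest combinatorial antecedent is the bound $O(m^dk^{\lfloor d/2\rfloor})$ of Aronov, Bern and Eppstein [4] on the complexity of an arrangement of $m$ polytopes with $k$ facets each. With the method of Chazelle and Welzl [10], it gives a spanning path whose crossing number is roughly our query time. However, that method reweights exponentially many ranges, and does not find the edges that a query crosses.

Our boxes are approximate Macbeath regions. Brönnimann et al. [7] used these for range searching lower bounds. Abdelkader and Mount [1] built them from nets in the Hilbert metric, and Vernicos and Walsh [20] related the growth of this metric to the flags of a polytope. We sample the query as in Clarkson [11] and Matoušek [16]. Our lower bound combines the factorization method [13, 17] with a spectral estimate going back to Alexander [3] and Ball [5].

## 2 Preliminaries

We fix $d\ge2$, $C\ge1$ and $0<\varepsilon<\frac1{2d}$. A *grid set* is a set $P$ of $n$ integer points whose coordinates are at most $n^C$ in absolute value. We use the randomized real RAM. Query constraints are closed. A strict inequality is simulated by shifting its constant term by a symbolic infinitesimal.

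### Set-queries

As in [12], the *center euclidean distance* and the *center inner product similarity* of a set-query $Q$ and a point $x$ are
$$ed_{cen}(Q,x)=\max_{q\in Q}\|q-x\|,\qquad ip_{cen}(Q,x)=\min_{q\in Q}q^Tx .$$

### From balls to halfspaces

The map $x\mapsto(x,\|x\|^2)$ turns balls into halfspaces, and grid sets into grid sets with a larger $C$. We therefore treat both kinds of queries in one setting. The data is a grid set $P\subset\Gamma\subseteq\mathbb R^D$, where either $D=d$ and $\Gamma=\mathbb R^d$, or $D=d+1$ and $\Gamma$ is the paraboloid $\{(x,\|x\|^2)\}$. A query is a set $H$ of $k$ halfspaces in $\mathbb R^D$. We put
$$t=\lfloor D/2\rfloor,\qquad \alpha=t/d,\qquad \beta=1-1/d+\varepsilon .$$

### Additional definitions

We identify a halfspace $\{f\ge0\}$ with the affine function $f$. A set $F$ of affine functions *accepts* a set $X$ *with margin* $\sigma$ if every $f\in F$ satisfies $f\ge\sigma$ on $X$. It *rejects* $X$ with margin $\sigma$ if a single $f\in F$ satisfies $f<-\sigma$ on all of $X$. In either case it *decides* $X$. When no margin is mentioned, it is $0$. The *conflict number* $c(\Delta)$ of a simplex $\Delta$ is the number of halfspaces of $H$ that do not contain $\Delta$.

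Our structure depends on a large constant $b$. The constants in $O(\cdot)$ may depend on $d,C,\varepsilon$ but not on $b$, while those in $O_b(\cdot)$ may also depend on $b$. The notation $\tilde O(\cdot)$ hides a factor $\log^{O(1)}b$.

A *box* is a closed parallelepiped, and $\lambda B$ is the box $B$ dilated by $\lambda$ about its center. We fix $\lambda=1+D2^{D+1}$. The following fact is standard (compare [6]). Proofs omitted from the main text are in the appendix.

**Lemma 1.** *Given a finite nonempty $G\subset\mathbb R^D$, we can compute in $O(|G|)$ time a box $\Pi(G)\supseteq G$ such that $\Pi(G)\subseteq\lambda B$ for every box $B\supseteq G$.*

## 3 Replacing polytopes by boxes

In this section $\Delta$ is a simplex of dimension $j$, where $1\le j\le D$, and we work in its affine hull. Let $\theta\le\frac12$ be the reciprocal of a positive integer, and let $\sigma=\theta/20$.

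Let $U$ be the set of affine functions whose values at the vertices of $\Delta$ are multiples of $\sigma$, with maximum absolute value exactly $1$. It has size $(1/\theta)^{O(1)}$, and contains the barycentric coordinates of $\Delta$. The *slab* of $f\in U$ is $\{x\in\Delta:|f(x)|\le\theta\}$.

A *test* is a set $F\subseteq U$ of at most $b$ functions. A point of $\Delta$ is *clear* of $F$ if it avoids the slabs of all functions in $F$ and of all barycentric coordinates.

**Lemma 2.** *We can associate with every test $F$ a finite family $\mathcal B(F)$ of $j$-dimensional boxes such that:*

1. *The boxes of $\mathcal B(F)$ cover all points that are clear of $F$.*
2. *For each $B\in\mathcal B(F)$, we have $\lambda B\subseteq\Delta$, and $F$ decides $\lambda B$ with margin $\sigma$.*
3. *For any tests $F_1,\ldots,F_d$, not necessarily distinct, only $O(b^t\log^{O(1)}(1/\theta))$ tuples in $\mathcal B(F_1)\times\cdots\times\mathcal B(F_d)$ have a common point.*

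The idea is to choose each box so that, on it, the slack of every constraint of some polytope is nearly constant. For points inside the polytope of $F$ we use this polytope, and for points outside we use an inflated copy. The intersection of $d$ such polytopes is again a convex polytope with $O(b)$ facets, so it has complexity only $O(b^t)$. This gives item 3.

The families depend only on barycentric coordinates. For constant $b$ and $\theta$ they therefore form a fixed finite table, independent of the data.

Two points have the same *pattern* with respect to $F_1,\ldots,F_m$ if they lie in exactly the same boxes of $\mathcal B(F_1)\cup\cdots\cup\mathcal B(F_m)$.

**Lemma 3.** *A finite set of points of $\Gamma\cap\Delta$, all clear of the tests $F_1,\ldots,F_m$, has $O(m^db^t\log^{O(1)}(1/\theta))$ distinct patterns.*

By Lemmas 1 and 2, if $G$ is a set of such points with a common pattern, then
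$$\Pi(G)\subseteq\Delta,\quad\text{and each of }F_1,\ldots,F_m\text{ decides }\Pi(G)\text{ with margin }\sigma. \tag{1}$$
Adding tests refines the partition into patterns. We thus get a hierarchy of partitions in which the factor $b^t$ appears only once.

## 4 Range searching with $k$ constraints

We use the parameters
$$L=\lceil\varepsilon^{-1}\log_2b\rceil,\quad m=2^L,\quad \delta=\frac1{mb^2},\quad \gamma=\frac{\varepsilon}{CD(D+1)},\quad \theta=\frac1{\lceil\delta^{-2/\gamma}\rceil}.$$
Since $\gamma$ does not depend on $b$, we have $\log(1/\theta)=O(\log b)$.

The structure is a forest. A *node* is a pair $(S,\Delta)$, where $S\subseteq P$ is nonempty and its *cell* $\Delta\supseteq S$ is a simplex with the same affine hull as $S$. Every node stores its set $S$ in an array.

The children of $(S,\Delta)$ are created by an operation $\mathrm{split}(G,\Pi)$, where $G\subseteq S$ and $\Pi\supseteq G$ is a polytope with $O(1)$ facets. It first cuts $G$ into $\lceil b|G|/|S|\rceil$ parts of size at most $\lceil|S|/b\rceil$. For each part $G'$, it triangulates $\Pi\cap\operatorname{aff}G'$ and distributes $G'$ among the simplices. It repeats this last step on every simplex whose points span a smaller flat. The result is $O(1+b|G|/|S|)$ nodes whose sets partition $G$ and whose cells lie in $\Pi$.

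The roots are obtained by splitting $P$ with its bounding cube $[-n^C,n^C]^D$, taking $S=P$.

### Preprocessing phase

A node $(S,\Delta)$ with $|S|\le b$ is a leaf. Any other node is processed as follows, and then its children are processed recursively with fresh randomness.

1. Remove the points in the slabs of the barycentric coordinates, one slab at a time. Then, while the slab of some $f\in U$ contains more than $\delta|S|$ remaining points, remove them. Split each removed set with its slab. This creates $O(1/\delta)$ *thin* children.
2. Draw a sequence of tests $\mathbf F=(F_1,\ldots,F_m)$ from the distribution of Lemma 4 below. Remove the remaining points that are not clear of all these tests. By step 1 there are at most $mb\delta|S|=|S|/b$ of them. Split them with $\Delta$, creating $O(1)$ *leftover* children.
3. For $i=0,\ldots,L$, partition the remaining points by their patterns with respect to $F_1,\ldots,F_{2^i}$. The classes are the *groups of level $i$*. Each group of level $i\ge1$ is contained in a *parent group* of level $i-1$. For every group $G$ of every level, create the children $\mathrm{split}(G,\Pi(G))$, which we call the *nodes of $G$*.

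It remains to choose the distribution in step 2. Let $w(G)$ be the sum of $(|S'|/|S|)^\beta$ over the nodes $(S',\Delta')$ of $G$. Call $G$ *unresolved* by a test $F$ if $F$ does not decide $\Pi(G)$ with margin $\sigma$. Define
$$\operatorname{cost}(\mathbf F,F)=b^{-\alpha}\sum_{\substack{G\text{ has level }0\text{, or its}\\ \text{parent is unresolved}}}w(G)\;+\sum_{\substack{G\text{ has level }L\\ \text{and is unresolved}}}w(G).$$

**Lemma 4.** *In $O_b(|S|)$ time we can compute a distribution on $\mathbf F$ such that $\mathbb E[\operatorname{cost}(\mathbf F,F)]=\tilde O(b^{-\varepsilon})$ for every test $F$.*

Thin children are paid for by their loss of volume. This is the only place where we use the grid.

**Lemma 5.** *There is a function $V$ of the cells such that $1\le V(\Delta)^\gamma=O_b(n^\varepsilon)$ at every node. Every child $(S',\Delta')$ of $(S,\Delta)$ satisfies $V(\Delta')\le V(\Delta)$, and every thin child satisfies $V(\Delta')\le4D\theta\,V(\Delta)$.*

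### Query phase

We first preprocess the query itself.

**Lemma 6.** *For sufficiently large $b$, we can preprocess $H$ deterministically in $O_b(k^{t+\varepsilon})$ time so that the following holds. Given a simplex $\Delta$, in $O_b(\log(k+1))$ time we determine whether $c(\Delta)=0$, and find a set $R(\Delta)\subseteq H$ of at most $b$ halfspaces such that*
$$c(\Delta')=O\Big(\frac{\log b}{b}\Big)\cdot c(\Delta)$$
*for every simplex $\Delta'\subseteq\Delta$ accepted by $R(\Delta)$.*

We then visit the roots. When visiting $(S,\Delta)$, if $c(\Delta)=0$ we output a pointer to $S$. Otherwise, if the node is a leaf, we test its points one by one using Lemma 6 and output those in the range.

In the remaining case we compute $R=R(\Delta)$, visit all thin and leftover children, and examine all groups of level $0$. A group $G$ is examined as follows.

- If $R$ rejects $\Pi(G)$, we discard $G$.
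- If $R$ accepts $\Pi(G)$, we visit the nodes of $G$.
- Otherwise, we examine the groups whose parent is $G$. If $G$ has level $L$, we visit the nodes of $G$ instead.

We can now prove our main result.

**Theorem 7.** *Fix $d\ge2$ and $\varepsilon>0$, and let $t=\lfloor d/2\rfloor$ for halfspaces and $t=\lceil d/2\rceil$ for balls. A grid set $P$ of $n$ points in $\mathbb R^d$ can be preprocessed in $O(n^{1+\varepsilon})$ time into a randomized structure that stores subsets of $P$ of total size $O(n^{1+\varepsilon})$. For any fixed query of $k\le n^{1/t}$ halfspaces, respectively balls, it returns the points of $P$ in their intersection as a disjoint union of stored subsets, in expected time*
$$O\big(k^{t/d}n^{1-1/d+\varepsilon}\big).$$
*In particular, within this time it counts these points or sums their weights in a commutative semigroup.*

**Proof.** We check correctness, size and query time in this order.

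*Correctness.* The thin children, the leftover children and the groups of level $0$ partition $S$. An examined group is either discarded, in which case it lies outside the range, or replaced by a partition of itself. The claim follows by induction.

*Size.* A point of $S$ enters at most $L+1$ children, and each child has at most $2|S|/b$ points. For large $b$ we have $\log(L+1)\le\varepsilon\log(b/2)$, so each point belongs to $O_b(n^\varepsilon)$ nodes. Processing a node takes $O_b(|S|)$ time. We also store all singletons.

*Query time.* Fix $H$, and define
$$\Phi(S,\Delta)=c(\Delta)^\alpha\,|S|^\beta\,V(\Delta)^\gamma .$$
Let $T(S,\Delta)$ be the expected number of nodes with positive conflict number that are visited by a search starting at $(S,\Delta)$. We prove $T\le2\Phi$ by induction on $|S|$. If $c(\Delta)=0$ then $T=0$. Otherwise $\Phi\ge1$, which settles the leaves.

Consider an internal node with $c(\Delta)\ge1$. Drop the functions of $R(\Delta)$ that vanish on all of $\Delta$. Scale each of the others to have maximum absolute value $1$ on $\Delta$, and round its values at the vertices to the nearest multiples of $\sigma$. This gives a test $F$, and changes each scaled function by at most $\sigma$ on $\Delta$. Hence a group whose box is not decided by $R(\Delta)$ is unresolved by $F$. Moreover, $F$ depends only on $H$ and $\Delta$, and not on the sequence $\mathbf F$ drawn at this node.

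All cells of children lie in $\Delta$, so neither $c$ nor $V$ increases. We bound the sum of $\Phi(\text{child})/\Phi(S,\Delta)$ over each kind of visited child.

1. Thin children contribute $O(\delta^{-1}\theta^\gamma)=O(\delta)$, by Lemma 5.
2. Leftover children contribute $O(b^{-\beta})$.
3. The nodes of an accepted group $G$ contribute $\tilde O(b^{-\alpha})\,w(G)$, by Lemma 6. Such a group has level $0$ or an unresolved parent.
4. The nodes of an undecided group $G$ of level $L$ contribute at most $w(G)$. Such a group is unresolved.

The last two kinds together contribute $\tilde O(1)\cdot\operatorname{cost}(\mathbf F,F)$. By Lemma 4, the expected total is $\tilde O(b^{-\varepsilon})$. We fix $b$ so large that this is at most $\frac12$. The induction hypothesis then gives $T\le1+2\cdot\frac12\Phi\le2\Phi$.

There are $O_b(1)$ roots, each with $\Phi=O_b(k^\alpha n^{\beta+\varepsilon})$. Every node has $O_b(1)$ children and groups, and a visit takes $O_b(\log n)$ time. Finally, $k^t\le n$ implies $k^{t+\varepsilon}\le k^\alpha n^\beta$, which covers the preprocessing of $H$. The expected time is $O_b(k^\alpha n^{1-1/d+3\varepsilon})$, and we replace $\varepsilon$ by $\varepsilon/3$. ∎

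## 5 Center set-queries

We reduce a center set-query to a short sequence of range queries.

### Preprocessing phase

We build the structure of Theorem 7, with halfspaces for $ip_{cen}$ and with balls for $ed_{cen}$.

### Query phase

Given $Q$, pick $x\in P$ uniformly at random. The points strictly better than $x$ are the points of $P$ in
$$\bigcap_{q\in Q}\{y:q^Ty>ip_{cen}(Q,x)\}\qquad\text{or}\qquad\bigcap_{q\in Q}\{y:\|y-q\|<ed_{cen}(Q,x)\},$$
respectively. Query the structure with this range. If it is empty, return $x$. Otherwise, replace $x$ by a uniformly random point of the range and repeat. To draw this point, choose one of the returned subsets with probability proportional to its size, and then a uniform element of it.

**Theorem 8.** *Fix $d\ge2$ and $\varepsilon>0$, and let $t=\lfloor d/2\rfloor$ for $ip_{cen}$ and $t=\lceil d/2\rceil$ for $ed_{cen}$. For a grid set of $n$ points in $\mathbb R^d$, the structure above takes $O(n^{1+\varepsilon})$ space and preprocessing time. For any fixed set-query of $k\le n^{1/t}$ real points, it returns an exactly optimal data point in expected time $O(k^{t/d}n^{1-1/d+\varepsilon})$.*

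**Proof.** The procedure stops only at an optimum. In each round, with probability at least $\frac12$, at most half of the current candidates are strictly better than the chosen point. So the expected number of rounds is $O(\log n)$.

Each new point is uniform in its range, whatever the random choices of the preprocessing were. The sequence of ranges is therefore independent of these choices, and Theorem 7 applies to every round. Using that theorem with $\varepsilon/2$ absorbs the logarithm. ∎

Since the balls in Theorem 7 may have different radii, the same proof applies to $\max_i w_i\|q_i-x\|$, with positive weights $w_i$ given at query time.

## 6 A lower bound

A *scheme* for $P$ is a family of subsets of $P$, and its *size* is the sum of their cardinalities. It answers a query by writing the indicator vector of the range as a combination of indicator vectors of these subsets, with coefficients in $\{-1,0,1\}$. The *cost* of the query is the number of nonzero coefficients. Every outcome of the preprocessing in Theorem 7 is a scheme of size $O(n^{1+\varepsilon})$, whose cost is at most its query time.

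**Theorem 9.** *Fix $d\ge2$ and $1\le j\le\lfloor d/2\rfloor$, and let $d'=d-2j+2$. For all sufficiently large $n$ and all $j\le k\le n^{1/j}$, there are a set of $\Theta(n)$ points in $\mathbb R^d$ with polynomially bounded integer coordinates, and a distribution on intersections of at most $k$ halfspaces, on which every scheme of size $N$ has expected cost*
$$\Omega\big(k^{j/d'}\,n^{2-1/d'}/N\big).$$
*The same holds for the ranges $\{x:ed_{cen}(Q,x)\le r\}$ with $|Q|\le k$.*

The construction places about $k$ flattened grids along a parabola, so that each can be cut by its own random halfspace. Each further pair of coordinates multiplies the number of grids by about $k$, and lets the query switch the copies on and off.

The bound holds for a fixed query distribution, so it also applies to randomized schemes. Take $N=O(n^{1+\varepsilon})$.

- For $j=1$ we get $\Omega(k^{1/d}n^{1-1/d-\varepsilon})$. Up to $n^{O(\varepsilon)}$, this matches Theorem 7 for halfspaces in $\mathbb R^2$ and $\mathbb R^3$, and for disks in $\mathbb R^2$.
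- For $j=\lfloor d/2\rfloor$ and $k=\lfloor n^{1/j}\rfloor$ we get $\Omega(n^{1-\varepsilon})$. So the limit $n^{1/t}$ is the true threshold in this model, for halfspaces in every dimension and for balls in even dimensions.

Theorem 9 concerns representing the whole range. It does not give a lower bound for finding a single best point, or for unrestricted algorithms.

## 7 Conclusions and directions for future work

For grid sets in fixed dimension, we showed that an intersection of $k$ halfspaces or balls can be searched with near-linear space at a cost that grows sublinearly in $k$. This gives exact least-misery recommendations in sublinear time for polynomially larger groups than before.

Three questions remain. The first is to remove the grid assumption, which we use only in Lemma 5. The second is to close the gap between Theorems 7 and 9, for halfspaces when $d\ge4$ and for balls when $d\ge3$. The third is to determine how much faster a single best item can be found, compared with counting. Our constants grow very quickly with $d$ and $1/\varepsilon$, so a practical version of the structure would also be of interest.

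## References

1. A. Abdelkader and D. M. Mount. Economical Delone sets for approximating convex bodies. SWAT 2018.
2. P. K. Agarwal and J. Matoušek. On range searching with semialgebraic sets. *Discrete Comput. Geom.* 11, 1994.
3. R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica* 10, 1990.
4. B. Aronov, M. Bern and D. Eppstein. Arrangements of polytopes with applications. Manuscript. See P. K. Agarwal and M. Sharir, Arrangements and their applications, *Handbook of Computational Geometry*, 2000.
5. K. Ball. Eigenvalues of Euclidean distance matrices. *J. Approx. Theory* 68, 1992.
6. G. Barequet and S. Har-Peled. Efficiently approximating the minimum-volume bounding box of a point set in three dimensions. *J. Algorithms* 38, 2001.
7. H. Brönnimann, B. Chazelle and J. Pach. How hard is half-space range searching? *Discrete Comput. Geom.* 10, 1993.
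8. T. M. Chan. Optimal partition trees. *Discrete Comput. Geom.* 47, 2012.
9. B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms* 21, 1996.
10. B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4, 1989.
11. K. L. Clarkson. A randomized algorithm for closest-point queries. *SIAM J. Comput.* 17, 1988.
12. H. Kaplan and J. Tenenbaum. Locality sensitive hashing for set-queries, motivated by group recommendations. SWAT 2020. arXiv:2004.07286.
13. K. G. Larsen. On range searching in the group model and combinatorial discrepancy. *SIAM J. Comput.* 43, 2014.
14. F. Li, B. Yao and P. Kumar. Group enclosing queries. *IEEE Trans. Knowl. Data Eng.* 23, 2011.
15. J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.* 8, 1992.
16. J. Matoušek. Reporting points in halfspaces. *Comput. Geom.* 2, 1992.
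17. J. Matoušek, A. Nikolov and K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020.
18. D. Papadias, Y. Tao, K. Mouratidis and C. K. Hui. Aggregate nearest neighbor queries in spatial databases. *ACM Trans. Database Syst.* 30, 2005.
19. M. Sharir and S. Zaban. Output-sensitive tools for range searching in higher dimensions. arXiv:1312.6305.
20. C. Vernicos and C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. *Ann. Sci. Éc. Norm. Supér.* 54, 2021.
21. H. Wang. Aggregate-max nearest neighbor searching in the plane. arXiv:1309.1807.
22. H. Wang. A deterministic partition tree and applications. arXiv:2507.01775.

## A Missing proofs from Sections 2 and 3

**Proof of Lemma 1.** Pick $p_0\in G$. Let $p_i$ be a point of $G$ farthest from $\operatorname{aff}(p_0,\ldots,p_{i-1})$, at distance $r_i$, and continue while $r_i>0$. Let $v_i=p_i-p_0$, and let $e_1,e_2,\ldots$ be the Gram–Schmidt basis of these vectors. Then $v_l^Te_l=r_l$, and $|(p-p_0)^Te_l|\le r_l$ for every $p\in G$.

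Write $p-p_0=\sum_ia_iv_i$. Taking the inner product with $e_l$ gives $|a_l|\le1+\sum_{i>l}|a_i|$, so $|a_l|\le2^D$. We take $\Pi(G)=\{p_0+\sum_ia_iv_i:|a_i|\le2^D\}$.

Let $B\supseteq G$ be a box, and place the origin at its center. In the norm whose unit ball is $B$, the point $p_0$ has norm at most $1$, and each $v_i$ has norm at most $2$. So every point of $\Pi(G)$ has norm at most $\lambda$. ∎

**Proof of Lemma 2.** Let $\tau$ range over $0$ and those of the numbers $2\theta,4\theta,8\theta,\ldots$ that are at most $4$. Let $\mathcal G_\tau(F)$ consist of the functions $f+\tau$ for $f\in F$, and the barycentric coordinates of $\Delta$. All these functions are at most $5$ on $\Delta$. For points at which they are all positive, define
$$\rho(x,y)=\max_{g\in\mathcal G_\tau(F)}\Big|\ln\frac{g(x)}{g(y)}\Big|,\qquad \|u\|_z=\max_{g\in\mathcal G_\tau(F)}\frac{|g(z+u)-g(z)|}{g(z)} .$$
Since the barycentric coordinates are included, $\rho$ is a metric and $\|\cdot\|_z$ is a norm.

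Let $K_\tau$ be the compact set on which all functions of $\mathcal G_\tau(F)$ are at least $\theta$. Put $\eta=1/(16\lambda D)$, and choose a maximal set of *centers* in $K_\tau$ with pairwise $\rho$-distances greater than $\eta$. Every $x\in K_\tau$ has a center $z$ with $\|x-z\|_z\le e^\eta-1\le2\eta$.

By Auerbach's lemma, the unit ball of a $j$-dimensional norm lies in a concentric box which lies in $j$ times this ball. So there is a box $B_z$ centered at $z$ with
$$\{x:\|x-z\|_z\le2\eta\}\subseteq B_z\subseteq\{x:\|x-z\|_z\le2D\eta\}.$$
These boxes cover $K_\tau$, and
$$\tfrac78\,g(z)\le g(y)\le\tfrac98\,g(z)\qquad\text{for all }y\in\lambda B_z,\ g\in\mathcal G_\tau(F). \tag{2}$$

The family $\mathcal B(F)$ consists of all the boxes for $\tau=0$, and of those boxes for $\tau>0$ that contain a point $x$ with $f(x)\le-\tau/4$ for some $f\in F$. We verify the three items in order.

*Item 1.* Let $x$ be clear of $F$. If all functions of $F$ are positive at $x$, then $x\in K_0$. Otherwise let $\mu=-\min_{f\in F}f(x)\in[\theta,1]$, and choose $\tau\in[2\mu,4\mu]$. Then $f(x)+\tau\ge\mu\ge\theta$ for every $f\in F$, so $x\in K_\tau$. A box of this scale containing $x$ belongs to $\mathcal B(F)$, because $-\mu\le-\tau/4$.

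*Item 2.* By (2), the barycentric coordinates are positive on $\lambda B_z$, so $\lambda B_z\subseteq\Delta$. If $\tau=0$, every $f\in F$ is at least $\frac78\theta\ge\sigma$ there. If $\tau>0$, take $x\in B_z$ and $f\in F$ with $f(x)\le-\tau/4$. For $y\in\lambda B_z$, inequality (2) gives
$$f(y)+\tau\le\tfrac97\big(f(x)+\tau\big)\le\tfrac{27}{28}\tau .$$
Hence $f(y)\le-\tau/28\le-\theta/14<-\sigma$.

*Item 3.* Fix the scales $\tau_1,\ldots,\tau_d$ of the boxes in the tuple. There are $O(\log^d(1/\theta))$ choices. Let $\mathcal G=\bigcup_i\mathcal G_{\tau_i}(F_i)$. By (2), every common point of a tuple belongs to
$$Y=\{x:g(x)\ge\tfrac78\theta\text{ for all }g\in\mathcal G\}.$$

The polytope $\{x:g(x)\ge0\text{ for all }g\in\mathcal G\}$ has $O(b)$ facets. By the upper bound theorem, its bottom-vertex triangulation has $O(b^{\lfloor j/2\rfloor})=O(b^t)$ simplices [11]. Classify each $x\in Y$ by a simplex containing it and by the integers $\lfloor\log_2(\mu_l(x)+\theta)\rfloor$, where $\mu_0(x),\ldots,\mu_j(x)$ are its barycentric coordinates in that simplex. There are $O(b^t\log^{D+1}(1/\theta))$ classes.

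If $x$ and $y$ are in the same class, then $\mu_l(x)\le2\mu_l(y)+\theta$ for all $l$. Each $g\in\mathcal G$ has values in $[0,5]$ at the vertices of the simplex, so
$$g(x)\le2g(y)+5(D+1)\theta=O(g(y)).$$

Fix a class, a point $y$ in it, and an index $i$. Consider the centers $z$ of the boxes of $F_i$ at scale $\tau_i$ that meet the class. By the last inequality and (2), there is a constant $a=O(1)$ such that $g(y)/a\le g(z)\le a\,g(y)$ for all $g\in\mathcal G_{\tau_i}(F_i)$. In the norm defined by these functions, $\|z-y\|_y\le a$.

Two such centers satisfy $\rho(z,z')>\eta$. So for some $g$,
$$|g(z)-g(z')|\ge\eta\min(g(z),g(z'))\ge\eta\,g(y)/a,$$
and therefore $\|z-z'\|_y\ge\eta/a$. Comparing volumes in this norm shows that there are $O(1)$ such centers. Each class thus contains common points of only $O(1)$ tuples. ∎

**Proof of Lemma 3.** By item 3 of Lemma 2, there are $O(m^db^t\log^{O(1)}(1/\theta))$ nonempty sets of at most $d$ boxes with a common point. We charge each pattern to such a set, so that each set is charged $O(1)$ times.

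If $j\le d$, identify $\operatorname{aff}\Delta$ with $\mathbb R^{d'}$, where $d'=j$. If $j=d+1$, identify the paraboloid $\Gamma$ with $\mathbb R^{d'}$ by projection, where $d'=d$. In both cases, each facet of a box gives an equation in $\mathbb R^{d'}$ which is linear or describes a sphere.

Push all facets outwards by small generic amounts. This preserves the patterns of the given points, and does not change which sets of boxes intersect. Afterwards no given point is on the boundary of a box. By Sard's theorem, the facet equations that vanish at any point have linearly independent gradients there. In particular, at most $d'$ of them vanish at a point, and every nonempty intersection of their surfaces is a flat or a sphere. Fix a nonzero linear function $\ell$ that is nonconstant on every such intersection of positive dimension.

For a pattern of one of the given points, let $X\subseteq\mathbb R^{d'}$ consist of the points interior to its boxes and outside all other boxes. This set is nonempty and open. It is bounded, since the pattern includes a box. Let $v$ minimize $\ell$ on the closure of $X$, and let $I$ be the set of facets containing $v$.

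Near $v$, membership in every box is determined by the signs of the equations of $I$. So $X$ locally contains one of the $2^{|I|}$ open regions defined by these signs. It follows that $I\ne\emptyset$, and that the closure of $X$ contains a neighborhood of $v$ in the intersection of the surfaces of $I$. Thus $v$ is a local minimum of $\ell$ on a flat or sphere determined by $I$, which leaves at most two choices for $v$.

We charge the pattern to the boxes whose facets appear in $I$. There are at most $d$ of them, and they all contain $v$. Given these boxes, there are $O(1)$ choices for $I$, for $v$ and for the signs, and these determine the pattern. ∎

## B Missing proofs from Section 4

**Proof of Lemma 4.** Consider the finite zero-sum game in which one player chooses $\mathbf F$, the other chooses $F$, and the first pays $\operatorname{cost}(\mathbf F,F)$. The game has $O_b(1)$ strategies. Its entries, which we need only up to a factor of $2$, can be computed in $O_b(|S|)$ time. An optimal mixed strategy is then found by a linear program of constant size.

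By the minimax theorem, it suffices to show that for every distribution $\nu$ on tests, some $\mathbf F$ has expected cost $\tilde O(b^{-\varepsilon})$ against $\nu$.

For any $\mathbf F$, Lemma 3 gives $\tilde O(2^{id}b^t)$ groups of level $i$. Since $t\ge1$, these groups have $\tilde O(2^{id}b^t)$ nodes in total. The sets of these nodes are disjoint, so Hölder's inequality gives
$$\sum_{G\text{ of level }i}w(G)=\tilde O\big((2^{id}b^t)^{1-\beta}\big)=\tilde O\big(2^{i(1-d\varepsilon)}\,b^{\alpha-t\varepsilon}\big). \tag{3}$$

Define the *type* of a box to be the list of signs of all functions $f\pm\sigma$, $f\in U$, at its vertices. A box has at most $2^D$ vertices, and these functions have $O(|U|^D)$ sign vectors. So there are $b^{O(1)}$ types. Whether a test decides a box with margin $\sigma$ depends only on the type.

Draw $F_1,\ldots,F_m$ independently from $\nu$. If a random test fails to decide a type with probability $p$, then all of $F_1,\ldots,F_{2^i}$ decide it with probability at most $e^{-p2^i}$. Take a union bound over all types and levels, and apply (1). We obtain a sequence $\mathbf F$ such that, for every $i$ and every group $G$ of level $i$,
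$$\Pr_{F\sim\nu}[G\text{ is unresolved by }F]=O(2^{-i}\log b). \tag{4}$$

By (3) and (4), each of the $L+1$ levels contributes $\tilde O(b^{-t\varepsilon})$ in expectation to the first term of the cost. The second term has expectation $\tilde O(2^{-Ld\varepsilon}b^\alpha)=\tilde O(b^{\alpha-d})$. Since $L=O(\log b)$, $t\ge1$ and $\alpha\le1$, the total is $\tilde O(b^{-\varepsilon})$. ∎

**Proof of Lemma 5.** A $j$-dimensional cell contains $j+1$ affinely independent integer points. The Gram determinant of their differences is a positive integer, so $\operatorname{vol}_j(\Delta)\ge1/D!$. Here $\operatorname{vol}_0=1$. Every cell lies in the bounding cube, so $\operatorname{vol}_j(\Delta)\le W:=(2\sqrt D\,n^C)^D$.

Put $A=D!\,W/\theta$, and define
$$V(\Delta)=D!\,A^j\operatorname{vol}_j(\Delta).$$
Then $1\le V(\Delta)=O_b(n^{CD(D+1)})$, which gives the first claim by the choice of $\gamma$.

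The cell $\Delta'$ of a child lies in $\Delta$. If it has the same dimension, then $V(\Delta')\le V(\Delta)$. If it has a smaller dimension, then $V(\Delta')/V(\Delta)\le D!\,W/A=\theta$.

It remains to show that the slab of any $f\in U$ has at most a $4D\theta$ fraction of the volume of $\Delta$. Negating $f$ if necessary, let $v$ be a vertex with $f(v)=1$. A uniform point of $\Delta$ has the form $(1-s)y+sv$, where $y$ is uniform in the opposite facet, and $s\in[0,1]$ is independent of $y$ with density $j(1-s)^{j-1}\le D$. If the segment $yv$ meets the slab, then $f$ has slope at least $1-\theta\ge\frac12$ in $s$. So $|f|\le\theta$ holds on an interval of values of $s$ of length at most $4\theta$. ∎

**Proof of Lemma 6.** We use two known results about a set of $h$ halfspaces in $\mathbb R^D$. For constant parameters, both constructions take $O(h)$ deterministic time.

- *Shallow cuttings* [16]. Suppose that all the halfspaces are lower halfspaces, and let $s\le h$. There are $O(s^t)$ possibly unbounded simplices that cover all points violating at most $h/s$ halfspaces. The interior of each is crossed by at most $h/s$ bounding hyperplanes.
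- *Nets* [9]. For every sufficiently large $b'$, there is a subset of at most $b'$ halfspaces such that any point satisfying all of them violates $O(h\log b'/b')$ of the $h$ halfspaces.

Push the halfspaces of $H$ outwards by distinct symbolic infinitesimals. This does not change which halfspaces a real point violates, and afterwards no real point lies on a bounding hyperplane. Choose a vertical direction parallel to no bounding hyperplane. We build one tree for the lower halfspaces, and a symmetric one for the upper halfspaces.

Let $s$ be a large constant depending only on $D$ and $\varepsilon$, and assume that $b'=\lfloor b/(2D+2)\rfloor\ge s$. Each tree vertex $v$ has a list $H_v$, and the root has the whole family. If $|H_v|\le s$, then $v$ is a leaf, and we set $R_v=H_v$. Otherwise $R_v$ is a net of size at most $b'$, and we compute a shallow cutting of $H_v$. For each of its simplices, list the halfspaces of $H_v$ that do not contain it. If there are at most $2|H_v|/s$ of them, create a child with this simplex and this list.

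The construction time satisfies $\mathcal T(h)\le O_b(h)+O(s^t)\,\mathcal T(2h/s)$. For large $s$ this solves to $O_b(k^{t+\varepsilon})$.

Given a point $x$, descend as long as the simplex of some child contains $x$. This takes $O(\log(k+1))$ time, and ends at a vertex $v$ whose list contains all halfspaces of the family that $x$ violates. If $v$ is not a leaf, then $x$ violates more than $|H_v|/s$ of them. Indeed, otherwise $x$ would lie in a simplex of the cutting. Every halfspace not containing this simplex either crosses it or is violated by $x$, so the simplex would be a child.

Given $\Delta$, we descend with each of its vertices in both trees, and let $R(\Delta)$ be the union of the at most $2D+2$ sets $R_v$ that we reach. We have $c(\Delta)=0$ exactly when every descent ends in a leaf whose list is satisfied by the corresponding vertex of $\Delta$.

Let $y\in\Delta$ satisfy $R(\Delta)$. A halfspace violated by $y$ is violated by a vertex of $\Delta$, so it belongs to one of the lists that we reached. The point $y$ violates nothing in the list of a leaf. Every other list that we reached has size less than $s\cdot c(\Delta)$, and $y$ violates only an $O(\log b/b)$ fraction of it. Summing over the vertices $y$ of $\Delta'$ proves the lemma. ∎

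## C Missing proof from Section 6

**Proof of Theorem 9.** Let $\kappa=\max(1,\lfloor k/(j2^d)\rfloor)$ and $h=\lfloor(n/\kappa^j)^{1/d'}\rfloor$. Then $j\kappa\le k$, $h\ge2$, and $\kappa^jh^{d'}=\Theta(n)$. Let $Y=\{1,\ldots,h\}^{d'}$. We proceed in three steps.

*A single grid.* Choose a uniform unit vector $u\in\mathbb R^{d'}$ with $u_{d'}>0$, and a uniform $a\in[-\sqrt{d'}h,\sqrt{d'}h]$. Let $\chi\in\{0,1\}^Y$ be the indicator of $u^Ty\ge a$. Then $\Pr[\chi_y\ne\chi_{y'}]=c_1\|y-y'\|/h$ for a constant $c_1>0$.

We use the identity $\|z\|=c_2\int_0^\infty(1-e^{-r\|z\|^2})r^{-3/2}\,dr$, where $c_2>0$. For any $w\in\mathbb R^Y$ with $\sum_yw_y=0$, it gives
$$\mathbb E(w^T\chi)^2=-\frac{c_1}{2h}\sum_{y,y'}w_yw_{y'}\|y-y'\|=\frac{c_1c_2}{2h}\int_0^\infty\sum_{y,y'}w_yw_{y'}e^{-r\|y-y'\|^2}\,\frac{dr}{r^{3/2}} .$$
The matrix $(e^{-r\|y-y'\|^2})$ is positive semidefinite for every $r$. When $r$ exceeds a constant, its off-diagonal entries sum to at most $\frac12$ in each row, so its eigenvalues are at least $\frac12$. Hence
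$$\mathbb E(w^T\chi)^2=\Omega(\|w\|^2/h). \tag{5}$$

If $u_{d'}<n^{-3}$, we omit the halfspace and let $\chi$ be all ones. This event has probability $O(n^{-3})$, and always $(w^T\chi)^2\le n\|w\|^2$, so (5) still holds. Let $E$ be the subspace of vectors $w$ with $\sum_yw_y=0$ and $\mathbb E[w^T\chi]=0$. Its dimension is at least $|Y|-2\ge|Y|/2$.

*The points and the queries.* Let $M=n^5$. For $i\in\{1,\ldots,\kappa\}$ and $y\in Y$, define $z=z(i,y)\in\mathbb Z^{d'}$ by
$$z_1=4hi+y_1,\qquad z_l=y_l\ \ (1<l<d'),\qquad z_{d'}=y_{d'}+M(2iz_1-4hi^2).$$
The affine function $\ell_i(z)=z_{d'}-M(2iz_1-4hi^2)$ equals $y_{d'}$ at $z(i,y)$. For $i'\ne i$,
$$\ell_i(z(i',y))=y_{d'}+M\big(4h(i'-i)^2+2(i'-i)y_1\big)\ge2hM .$$
When $u_{d'}\ge n^{-3}$, consider the halfspace
$$u_1(z_1-4hi)+\sum_{1<l<d'}u_lz_l+u_{d'}\ell_i(z)\ge a .$$
It induces $\chi$ on the $i$-th grid. It contains all other grids, since there the last term is at least $2hn^2$, while the other terms and $a$ are $O(hn)$ in absolute value.

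The data points are
$$\big(i_1,i_1^2,\ldots,i_{j-1},i_{j-1}^2,\ z(i_j,y)\big)\in\mathbb Z^d,\qquad i_1,\ldots,i_j\in\{1,\ldots,\kappa\},\ y\in Y .$$
For each $i$, the query includes an independent halfspace as above, inducing a vector $\chi^{(i)}$. Also, for each $l<j$ and each $i$, it includes independently with probability $\frac12$ the halfspace $x_{2l}-2ix_{2l-1}+i^2\ge1$. This halfspace excludes exactly the points with $i_l=i$. In total there are at most $j\kappa\le k$ halfspaces.

The indicator vector of the range is
$$v=\xi^{(1)}\otimes\cdots\otimes\xi^{(j-1)}\otimes(\chi^{(1)},\ldots,\chi^{(\kappa)}),$$
where the $\xi^{(l)}$ are independent and uniform in $\{0,1\}^\kappa$.

*The spectral bound.* The matrix $Z=\mathbb E[vv^T]$ is the tensor product of the second moment matrices of the factors. For each $\xi^{(l)}$, all eigenvalues are at least $\frac14$. For the last factor, the cross terms vanish on $E^\kappa$ by independence, so by (5) at least half of its eigenvalues are $\Omega(1/h)$. Thus $Z$ has $\Omega(n)$ eigenvalues that are $\Omega(1/h)$, and $\operatorname{tr}Z^{1/2}=\Omega(n/\sqrt h)$.

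Form a matrix with a row $\sqrt{\Pr[v]}\,v^T$ for each possible value of $v$. Its trace norm is $\operatorname{tr}Z^{1/2}$. A scheme of size $N$ and expected cost $T$ factors this matrix as $A_1A_2$. The rows of $A_1$ are the cheapest coefficient vectors, scaled by $\sqrt{\Pr[v]}$, and the rows of $A_2$ are the indicator vectors of the stored subsets. Therefore
$$\Omega(n/\sqrt h)\le\|A_1\|_F\|A_2\|_F\le\sqrt{TN}.$$
Since $1/h=\Theta((k^j/n)^{1/d'})$, this is the claimed bound.

Finally, on a finite point set every halfspace can be replaced by a ball of any sufficiently large radius. Using a common radius $r$, and letting $Q$ be the set of centers, turns each query into a range $\{x:ed_{cen}(Q,x)\le r\}$. ∎
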